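\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}

\title{Dominant node and layer centralities beyond the uniqueness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonlinear eigenvector centrality of a multiplex network depends on two exponents $\alpha,\beta>0$. It is known to be unique and easy to compute when $2/\beta<\alpha-1$. We study the dominant centralities of undirected multiplexes of size $N$ without this condition. For all fixed rational exponents outside the three curves $\alpha=1$, $\alpha\beta=1$ and $\beta(\alpha-1)=2$, we compute a list of $\exp(N^{o(1)})$ candidates in time $\exp(N^{o(1)})$. One candidate attains the dominant eigenvalue up to a factor $1-o(1)$. Moreover, every centrality whose eigenvalue is within a constant factor of the dominant one has relative entropy $o(\log N)$ with respect to some candidate. On each of the three curves, a list with the second property need not exist. The same proof gives a subexponential-time approximation scheme for the $\ell^{p_1},\dots,\ell^{p_k}$ norm of nonnegative tensors of any fixed order, for rational exponents such that no subset of the numbers $1/p_i$ sums to one. For the remaining exponents, including the linear model $\alpha=\beta=1$, we obtain only a factor $(\log N)^{o(1)}$ in the same time.
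\end{abstract}

\section{Introduction}

Tudisco, Arrigo and Gautier \cite{TAG} rank the nodes and the layers of a multiplex network simultaneously. If $\cA=(\cA_{ij\ell})$ is the adjacency tensor, their scores $\mathbf x$ and $\mathbf t$ solve
\begin{equation}\label{model}
\sum_{j,\ell}\cA_{ij\ell}x_jt_\ell=\mu x_i^\alpha,\qquad
\sum_{i,j}\cA_{ij\ell}x_ix_j=\lambda t_\ell^\beta .
\end{equation}
The direct analogue of Bonacich's index is the choice $\alpha=\beta=1$, for which the solution need not be unique. They obtain uniqueness and a convergent power method by assuming $2/\beta<\alpha-1$. This is a large departure from the linear model: for $\beta=1$ it requires $\alpha>3$.

Closer to the linear model the system can have many solutions. For undirected layers there is still a natural way to choose among them, as in the matrix case: take those with the largest eigenvalue. We call these solutions \emph{dominant}. How different can dominant centralities be from one another, and can one be approximated faster than by exhaustive search? Contraction and convexity arguments do not apply, since the underlying maximization problem is no longer concave.

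We answer both questions for all rational exponents outside three curves, and in particular for exponents arbitrarily close to $(1,1)$. Uniqueness survives in a weak form. Every dominant centrality is bounded, up to a factor $N^{o(1)}$ and outside a set of negligible mass, by a vector with a description of length $N^{o(1)}$. One of these vectors is almost optimal, so enumerating them gives an approximation scheme. The three curves are exactly where this structure fails, and two of them cross at the linear model.

The results concern structure and worst-case complexity. The $o(1)$ terms decay very slowly, and we do not propose the algorithm for practical use.

Section~\ref{sec:back} rewrites the problem in terms of entropy, and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:main} contains the theorems, their proofs, and examples on the three curves.

\section{Background}\label{sec:back}

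Logarithms are natural unless a base is shown. We write $H$ for Shannon entropy and $\KL{\rho}{\nu}=\sum_e\rho(e)\log(\rho(e)/\nu(e))$ for relative entropy. Powers and quotients of vectors are taken entrywise.

\subsection*{Dominant centralities}

Let $\cA\in\mathbb R_{\ge}^{n\times n\times L}$ be nonzero, with $\cA_{ij\ell}=\cA_{ji\ell}$, and put $p=\alpha+1$ and $q=\beta+1$. A pair $(\mathbf x,\mathbf t)\ge0$ is \emph{normalized} if $\|\mathbf x\|_p=\|\mathbf t\|_q=1$. Its \emph{value} is $\sum\cA_{ij\ell}x_ix_jt_\ell$.

A \emph{centrality} is a normalized solution of \eqref{model} with $\mu,\lambda>0$. Both $\mu$ and $\lambda$ then equal its value. Unlike \cite{TAG}, we allow zero scores on non-isolated nodes and nonempty layers. By the Lagrange multiplier rule, normalized pairs of maximal value are centralities. These are the dominant centralities, and their value is the dominant eigenvalue.

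\subsection*{An entropic formulation}

Fix positive rationals $c_1,\dots,c_k$ with sum $c$. They are \emph{non-resonant} if no subset of them sums to $1$. In that case all subset sums are at distance at least some $\sigma\in(0,1)$ from $1$.

An \emph{instance} consists of a finite set $V$, a nonempty set $\cE\subseteq V^k$ and rational weights $a_e>0$. We assume that every $v\in V$ occurs in some $e\in\cE$. For probability vectors $y$ on $V$, put
\[
\Phi(y)=\sum_{e\in\cE}a_e\prod_{i=1}^k y(e_i)^{c_i},\qquad \Lambda=\max_y\Phi(y).
\]
Let $K(e,v)=\sum_{i:\,e_i=v}c_i/c$, a stochastic matrix. For a distribution $\rho$ on $\cE$, let $\hat\rho=K^T\rho$ and
\[
F(\rho)=H(\rho)+\sum_e\rho(e)\log a_e-cH(\hat\rho).
\]
If $\Phi(y)>0$, let $\pi_y(e)=a_e\prod_i y(e_i)^{c_i}/\Phi(y)$. Expanding the definitions gives
\begin{equation}\label{gibbs}
\KL{\rho}{\pi_y}=\log\Phi(y)-F(\rho)+c\,\KL{\hat\rho}{y}.
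\end{equation}
Taking $y=\hat\rho$ shows that $F(\rho)\le\log\Phi(\hat\rho)$. Taking $\rho=\pi_y$ shows that $F(\pi_y)\ge\log\Phi(y)$. Hence $\max F=\log\Lambda$.

\subsection*{Truncated divergences}

For $0<\tau\le1$ and $x\ge0$, define
\[
f(x)=x\log x-x+1,\qquad f_\tau(x)=\int_1^x\frac{x-y}{y(1+\tau y)}\,dy .
\]
These functions are convex and nonnegative. For an absolute constant $C$ they satisfy
\begin{equation}\label{fs}
\begin{gathered}
f_1\le f_\tau\le C\log(2/\tau)f_1,\qquad f(x)\le C(1+\log_+x)f_1(x),\\
f_1(x)\ge x/C\ \ (x\ge2),\qquad f(x)\ge(u-1)x\ \ (x\ge e^u).
\end{gathered}
\end{equation}
If $\rho'$ is supported in the support of $\rho$, then $\KL{\rho'}{\rho}=\sum\rho f(\rho'/\rho)$. Comparing second derivatives gives
\begin{equation}\label{Stau}
S_\tau(\rho',\rho):=\sum\rho f_\tau(\rho'/\rho)
=\KL{\rho'}{\rho}-\frac{1+\tau}{\tau}\,D\Big(\frac{\rho+\tau\rho'}{1+\tau}\,\Big\|\,\rho\Big).
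\end{equation}

\section{Related works}\label{sec:rel}

\subsubsection*{The Perron--Frobenius range}

The condition of \cite{TAG} reads $2/p+1/q<1$, that is, $c<1$ for $(c_1,c_2,c_3)=(1/p,1/p,1/q)$. It is an instance of the theory of multi-homogeneous maps of Gautier, Tudisco and Hein \cite{GTH}; see also \cite{FGH}. For $c\le1$ the function $\Phi$ is concave. Efficient algorithms in this range are given in \cite{FG} for tensors and in \cite{BV,PS} for matrices.

\subsubsection*{Beyond that range}

Exact maximization at $\alpha=\beta=1$ is NP-hard, by Nesterov's reduction from the clique problem; see \cite{HL}.

For polynomials of degree $d$ with nonnegative coefficients on the Euclidean sphere, Barak, Kelner and Steurer \cite{BKS} give a quasi-polynomial algorithm. Its error is additive and proportional to the norm of a matrix flattening, which can exceed the optimum by a polynomial factor. Bhattiprolu et al.\ \cite{BGGLT} obtain the multiplicative factor $O((n/r)^{d/4-1/2})$ in time $n^{O(r)}$, which remains polynomial in $n$ when $r=n^{o(1)}$.

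Recent work on hypercontractive matrix norms gives additive guarantees \cite{ABH} or polynomial factors \cite{HT}. We know of no published subexponential-time multiplicative approximation scheme for general nonnegative tensors of order at least three with $c>1$.

\subsubsection*{Ideas that we use}

The passage from $\Phi$ to $F$ is the entropy duality for Brascamp--Lieb inequalities \cite{CC}. Building a candidate from a few guessed elements of the optimum goes back to the densest subgraph algorithm of \cite{BCCFV}. Conditioning until entropy stops decreasing is the method of \cite{BKS}. Lemma~\ref{split}(a) is a form of the copy lemma of information theory \cite{ZY}. Processing information in order of decreasing slope imitates a Harder--Narasimhan filtration. Our list is a family of containers in the spirit of \cite{BMS,ST}, with relative entropy in place of inclusion.

The step that exploits non-resonance, namely Lemma~\ref{spread} and the process to which it is applied, is to our knowledge new.

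\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:multiplex}
Fix rational $\alpha,\beta>0$ with $\alpha\ne1$, $\alpha\beta\ne1$ and $\beta(\alpha-1)\ne2$. There is a deterministic algorithm with the following property. Given a nonzero undirected multiplex with nonnegative rational weights, size $N=n^2L$ and bit length $b$, it runs in time $\exp(N^{o(1)})\operatorname{poly}(b)$ and outputs a list of $\exp(N^{o(1)})$ normalized pairs such that:
\begin{enumerate}
\item[(i)] some listed pair has value at least $1-o(1)$ times the dominant eigenvalue;
\item[(ii)] for every centrality $(\mathbf x,\mathbf t)$ whose value is at least a fixed positive fraction of the dominant eigenvalue, some listed pair $(\tilde{\mathbf x},\tilde{\mathbf t})$ satisfies
\[
\KL{\mathbf x^p}{\tilde{\mathbf x}^p}+\KL{\mathbf t^q}{\tilde{\mathbf t}^q}=o(\log N).
\]
\end{enumerate}
If any of the three conditions on $(\alpha,\beta)$ fails, there are unweighted multiplexes for which every list satisfying {\rm(ii)} has size $\exp(N^{\Omega(1)})$.
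\end{theorem}

By Markov's inequality, (ii) implies that $x_i\le N^{o(1)}\tilde x_i$ outside a set of nodes carrying $o(1)$ of the mass $\mathbf x^p$, and likewise for layers.

We deduce this from a theorem about general instances. From now on, $h$ is a sufficiently large integer with $|\cE|,|V|\le2^h$, and
\[
N=2^h,\qquad R=(\log h)^{1/40},\qquad \eta=h^{-3}.
\]
Implied constants, and constants denoted by $C$, depend only on $c_1,\dots,c_k$.

\begin{theorem}\label{thm:general}
Given an instance of bit length $b$, one can compute a list $\mathcal L$ of $\exp(e^{O(h/R)})$ distributions on $\cE$ deterministically in time $\exp(e^{O(h/R)})\operatorname{poly}(b)$. It contains some $Q$ with $\Phi(\hat Q)\ge e^{-O(R^2)}\Lambda$.

If $c_1,\dots,c_k$ are non-resonant, then in addition:
\begin{enumerate}
\item[(i)] some $Q\in\mathcal L$ has $\Phi(\hat Q)\ge(1-O(1/R))\Lambda$;
\item[(ii)] for every $\pi$ with $F(\pi)\ge\log\Lambda-R$, some $Q\in\mathcal L$ has $\KL{\pi}{Q}\le4h/R^3$.
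\end{enumerate}
\end{theorem}

Since $h$ may be increased freely, (i) gives a $(1-\varepsilon)$-approximation in time $\exp(N^{o(1)})\operatorname{poly}(b)$ for every fixed $\varepsilon>0$. In particular, for non-resonant exponents no constant-factor approximation is NP-hard unless NP has algorithms running in time $\exp(n^{o(1)})$. There are two standard special cases.
\begin{itemize}
\item Take $V$ to be the disjoint union of the $k$ index sets of a nonnegative tensor, and $c_i=1/p_i$. Then $\Lambda$ is an explicit constant times the maximum of the multilinear form over the product of the $\ell^{p_i}$ unit spheres.
\item Take $c_i=1/p$. Then $\Lambda$ is the maximum of a degree $k$ form with nonnegative coefficients over the $\ell^p$ sphere. This is non-resonant for every rational $p>1$ outside $\{2,\dots,k\}$.
\end{itemize}

The proof compares an unknown near-optimal distribution $\pi$ with a distribution $Q$ that has a short description. We reveal a sample from $\pi$ in many small steps, updating $Q$ at each step. An entropy balance shows that the conditional distributions remain nearly optimal. On the other hand, if $\KL{\pi}{Q}$ is large, non-resonance forces them to split into many nearly separate parts, and such a distribution is far from optimal.

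\subsection{The list}

A \emph{model} is a probability vector on $\cE$ with all entries at least $N^{-2}$. For a probability vector $P$, put $P^+=(1-1/N)P+1/(N|\cE|)$. This is a model, and $P^+\ge e^{-2/N}P$.

A \emph{program} starts from a model and repeatedly produces one of the following, where $P$ and $Q$ are models already available:
\begin{enumerate}
\item the model $\delta_e^+$, where $\delta_e$ is the point mass at some $e\in\cE$;
\item the average $(1-1/m)Q+P/m$, for an integer $1\le m\le N$;
\item the model $\big(Q\cdot K(\hat P/\hat Q)\big)^+$;
\item a rational model $Q^\sharp\ge e^{-4/N}\pi_{\hat Q}$, obtained by rounding $\pi_{\hat Q}^+$ to $O(h)$ bits by a fixed rule.
\end{enumerate}
Let $\mathcal M_s(Q)$ be the set of models produced from $Q$ in at most $s$ steps, including $Q$ itself.

The list is $\mathcal L=\mathcal M_S(\text{uniform})$, with $S=e^{C_1h/R}$ for a sufficiently large constant $C_1$. There are $N^{O(S)}$ programs of this length. Each step multiplies bit lengths by at most $N^{O(1)}$, so the time bound follows. A best element can be selected by evaluating $\Phi$ to relative accuracy $1/N$.

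For the analysis we rescale the weights so that $\Lambda=1$. Thus $F\le0$.

\subsection{Splittings}

Let $\rho$ be a distribution and $Q$ a model. A \emph{splitting of size $s$} of $(\rho,Q)$ is a finite family $(w_z,\rho_z,P_z)$, where $w$ is a probability vector, the $\rho_z$ are distributions with $\sum_z w_z\rho_z=\rho$, and $P_z\in\mathcal M_s(Q)$. Define
\begin{align*}
\lambda&=\KL{\rho}{Q}-\sum_z w_z\KL{\rho_z}{P_z},\\
\ell&=\sum_z w_z\KL{\rho_z}{\rho}=H(\rho)-\sum_z w_zH(\rho_z).
\end{align*}
Thus $\lambda$ is the improvement of the model, and $\ell$ is the information revealed. The \emph{gain} at \emph{slope} $\theta\ge0$ is $g_\theta=\lambda-\theta\ell$. Define $\hat\lambda$, $\hat\ell$ and $\hat g_\theta$ in the same way from $\hat\rho,\hat Q,\hat\rho_z,\hat P_z$.

Let $\Gamma_\theta^s(\rho,Q)$ be the largest gain of a splitting of size $s$. The maximum is attained, because merging outcomes with the same model does not decrease the gain. We have $0\le\Gamma_\theta^s\le2h$. The function $\Gamma_\theta^s$ is nondecreasing in $s$, and it is nonincreasing and $h$-Lipschitz in $\theta$. If each outcome of a splitting is split again, sizes add and expected gains add.

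\begin{lemma}\label{split}
Every splitting of size $s$ of $(\rho,Q)$ satisfies the following.
\begin{enumerate}
\item[(a)] $\hat g_\theta\le\Gamma_\theta^{s+1}+2/N$.
\item[(b)] Let $1/\tau<N$ be a positive integer, and let $\mathcal Z$ be a set of outcomes of total weight at most $\tau$. Then
\[
g_\theta+\theta\sum_{z\in\mathcal Z}w_zS_\tau(\rho_z,\rho)\le2\Gamma_\theta^{s+1}.
\]
\item[(c)] $\ell\le Ch\sum_z w_zS_1(\rho_z,\rho)+1/N$.
\end{enumerate}
Moreover,
\begin{equation}\label{points}
\KL{\rho}{Q}\le\Gamma^1_\theta(\rho,Q)+\theta h+2/N.
\end{equation}
\end{lemma}

\begin{proof}
(a) Put $\rho_z^*=\rho\cdot K(\hat\rho_z/\hat\rho)$ and $P_z^*=(Q\cdot K(\hat P_z/\hat Q))^+$. With the same weights, this is a splitting of size $s+1$. By data processing, $\KL{\rho_z^*}{\rho}\le\KL{\hat\rho_z}{\hat\rho}$.

Next consider the following two distributions on $\cE\times V$:
\[
\rho(e)K(e,v)\,\hat\rho_z(v)/\hat\rho(v),\qquad Q(e)K(e,v)\,\hat P_z(v)/\hat Q(v).
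\]
By the chain rule, the average over $z$ of their relative entropy is
\[
\sum_z w_z\KL{\hat\rho_z}{\hat P_z}+\KL{\rho}{Q}-\KL{\hat\rho}{\hat Q}.
\]
Their marginals on $\cE$ are $\rho_z^*$ and $Q\cdot K(\hat P_z/\hat Q)$. Hence the new splitting has $\lambda^*\ge\hat\lambda-2/N$ and $\ell^*\le\hat\ell$.

(b) Form a new splitting of size $s+1$. Keep each $z\notin\mathcal Z$ with weight $w_z/2$. Replace each $z\in\mathcal Z$ by
\[
\Big(\frac{(1+\tau)w_z}{2\tau},\ \frac{\rho+\tau\rho_z}{1+\tau},\ \frac{Q+\tau P_z}{1+\tau}\Big).
\]
Give the remaining weight $\frac12(1-w(\mathcal Z)/\tau)$ to $(\rho,Q)$. By joint convexity of relative entropy, the new $\lambda$ is at least $\lambda/2$. By \eqref{Stau}, the new $\ell$ equals $\frac12\ell-\frac12\sum_{\mathcal Z}w_zS_\tau(\rho_z,\rho)$.

(c) By \eqref{fs}, $f(x)\le Chf_1(x)+x\log_+(x/N^2)$. Since $\rho_z/\rho\le1/\rho$, the last term contributes at most $\sum_e\rho(e)\log_+(1/(N^2\rho(e)))\le1/N$.

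For \eqref{points}, use the splitting $(\rho(e),\delta_e,\delta_e^+)_e$.
\end{proof}

\begin{lemma}\label{start}
Let $s_0=e^{h/R}$ and $\theta_0=C_0R$, with $C_0$ a sufficiently large constant. For every distribution $\pi$ there is $Q\in\mathcal L$ with
\[
\Gamma^{s_0}_{\theta_0}(\pi,Q)\le2\eta,\qquad \KL{\pi}{Q}\le\KL{\pi}{Q^\sharp}+\eta .
\]
\end{lemma}

\begin{proof}
Let $u=h/R$, $m=\lceil e^{2u}\rceil$ and $s=m(s_0+1)$. Start from the uniform model. As long as some model in $\mathcal M_s(Q)$ reduces $\KL{\pi}{Q}$ by more than $\eta$, move to it. This stops after at most $h/\eta$ moves, at some $Q\in\mathcal L$. The second assertion follows.

Take a splitting of size $s_0$ and draw $m$ outcomes independently from $w$. Let $\bar\rho$ and $\bar P\in\mathcal M_s(Q)$ be the averages of their distributions and models. By \eqref{fs}, the part of $\rho_z$ where $\rho_z>e^u\pi$ has expected mass at most $\ell/(u-1)$. The remaining part has variance at most $e^u\pi(e)^2$ at each $e$. Therefore
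\[
\EE\|\bar\rho-\pi\|_1\le2\ell/(u-1)+e^{-u/2}.
\]
We now use the standard continuity bound for entropy, the bound $\bar P\ge N^{-2}$, and joint convexity:
\begin{align*}
\KL{\pi}{Q}-\eta\le\EE\KL{\pi}{\bar P}
&\le\EE\KL{\bar\rho}{\bar P}+O(h)\big(\EE\|\bar\rho-\pi\|_1+1/N\big)\\
&\le\sum_z w_z\KL{\rho_z}{P_z}+O(R)\,\ell+\eta .
\end{align*}
This says that $\lambda-\theta_0\ell\le2\eta$.
\end{proof}

\subsection{A sequence of splittings}

Fix $\pi$, take $Q$ from Lemma~\ref{start}, and put $J=\KL{\pi}{Q}\le2h$. The following random process is used only in the analysis. Its parameters are
\[
\zeta=R^2/h,\qquad\theta_*=R^{-3},\qquad\tau=1/\lceil h^{1/10}\rceil,\qquad g_*=\theta_*\tau^2/16 .
\]
A state is a tuple $(\rho,P,\theta,s)$, and its \emph{residual} is $r=\Gamma_\theta^s(\rho,P)$. The initial state is $(\pi,Q,\theta_0,s_0)$.

While $\theta>0$, put $\theta^-=\max\{0,\theta-\zeta\max(\theta,\theta_*)\}$. Choose a slope $\theta'$, a size $s'$ and a number $s''$ by one of two rules. Here $\Gamma$ is evaluated at $(\rho,P)$.

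\medskip\noindent\emph{Slow stage.} Use this rule if $\theta\ge\theta_*$, fewer than $h^{0.9}$ slow stages have occurred, and $\Gamma^{s/4}_{\theta^-}\ge2r+g_*$. Put $s''=s/h^6$.

For $t\in[s/4,s/2]$, let $\theta(t)$ be the largest slope in $[\theta^-,\theta]$ with $\Gamma^t_{\theta(t)}=2r+g_*$. It exists by continuity, is nondecreasing in $t$, and ranges over an interval of length at most $1$. Hence some $s'$ with $s',s'+s''\in[s/4,s/2]$ satisfies $\theta(s'+s'')-\theta(s')\le h^{-5}$. Put $\theta'=\theta(s')$.

\medskip\noindent\emph{Ordinary stage.} Otherwise put $\theta'=\theta^-$ and $s''=s/\log^3h$. The quantity $\Gamma^t_{\theta'}+\eta$ lies in $[\eta,3h]$. Hence some multiple $s'\le s/4$ of $s''$ satisfies
\[
\Gamma^{s'+s''}_{\theta'}+\eta\le(1+1/\log h)(\Gamma^{s'}_{\theta'}+\eta).
\]

\medskip
In both cases, writing $g=\Gamma_{\theta'}^{s'}$, we have
\begin{equation}\label{flat}
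\Gamma^{s'+s''}_{\theta'}\le g+g/\log h+\eta .
\end{equation}
Take a splitting attaining $g$, draw $z$ from $w$, and move to $(\rho_z,P_z,\theta',s'')$.

There are $O(h\log R/R^2)$ ordinary stages and at most $\lceil h^{0.9}\rceil$ slow ones. Thus the process reaches $\theta=0$ in fewer than $h$ stages. The logarithm of $s$ decreases in total by $o(h/R)$, so $s''\ge1$ throughout.

Write $\rho_j,P_j,\theta_j,r_j$ for the data after stage $j$. Write $g_j,\lambda_j,\ell_j$ for those of the splitting used in stage $j$. The sequence $(\rho_j)$ is a martingale, and $\theta_j$ is determined before the $j$th outcome is drawn. Put
\[
B(\pi)=\EE\sum_j(\theta_{j-1}-\theta_j)\,|F(\rho_{j-1})| .
\]

\begin{lemma}\label{balance}
We have
\[
G:=\EE\sum_j g_j=O(R^2J/h+1/R),\qquad \EE\sum_j r_j=O(G/\log h+h^{-2}),
\]
and
\begin{equation}\label{ledger}
-\log\Phi(\hat Q)+B(\pi)\le(1+\theta_0)|F(\pi)|+O(R^2J/h+1/R).
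\end{equation}
\end{lemma}

\begin{proof}
Split each outcome of stage $j$ optimally once more. By \eqref{flat}, the conditional mean of $r_j$ is at most $g_j/\log h+\eta$. Since $r_0\le2\eta$, this proves the second estimate.

At the old slope, the splitting of stage $j$ has gain at most $r_{j-1}$. Thus
\begin{equation}\label{gain}
g_j\le r_{j-1}+(\theta_{j-1}-\theta_j)\ell_j\le r_{j-1}+\zeta(2\theta_j+\theta_*)\ell_j .
\end{equation}
Now $\theta_j\ell_j\le\lambda_j$, because $g_j\ge0$. Also $\EE\sum\lambda_j\le J$ and $\EE\sum\ell_j\le h$, by telescoping. Summing \eqref{gain} and using the second estimate gives the first.

For a state, define
\[
\cV=c\,\KL{\hat\rho}{\hat P}-\KL{\rho}{P}+\theta F(\rho).
\]
Lowering the slope from $\theta$ to $\theta'$ increases $\cV$ by $(\theta-\theta')|F(\rho)|$. The splitting then changes $\cV$ in expectation by
\[
\lambda-c\hat\lambda+\theta'(c\hat\ell-\ell)=g_{\theta'}-c\hat g_{\theta'}\ge-2c(g+\eta),
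\]
by Lemma~\ref{split}(a) and \eqref{flat}.

In the final state $\theta=0$, so $\cV\le c\,\KL{\rho}{P}\le c(r+2/N)$, by data processing and \eqref{points}. In the initial state, Lemma~\ref{start} and \eqref{gibbs} with $y=\hat Q$ give
\[
\cV\ge(1+\theta_0)F(\pi)-\log\Phi(\hat Q)-2\eta .
\]
Summing the changes of $\cV$ proves \eqref{ledger}.
\end{proof}

The next lemma records the purpose of the slow stages. For consecutive distributions, define
\begin{equation}\label{Y}
Y_j=\begin{cases}
S_1(\rho_j,\rho_{j-1})&\text{if this number is at most }\tau,\\
S_\tau(\rho_j,\rho_{j-1})&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{gentle}
Every stage with $\theta_{j-1}\ge\theta_*$ has $\theta_{j-1}-\theta_j\ge\theta_*/(Ch)$. Moreover,
\[
\EE\sum_{j:\,\theta_j\ge\theta_*}Y_j=O(R^5).
\]
\end{lemma}

\begin{proof}
The first assertion is clear for ordinary stages. In a slow stage, apply Lemma~\ref{split}(b) at the old slope $\theta$, with parameter $1$ and all outcomes. Write $\bar S=\sum_z w_zS_1(\rho_z,\rho)$. Since $g=2r+g_*$ and $s'+1\le s$, we obtain
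\[
g_*+\theta\bar S\le(\theta-\theta')\ell\le(\theta-\theta')(Ch\bar S+1/N),
\]
where the last step is Lemma~\ref{split}(c). This is impossible if $\theta-\theta'<\theta/(Ch)$.

Now consider a stage with $\theta'\ge\theta_*$. Lemma~\ref{split}(b) at slope $\theta'$, together with \eqref{flat}, gives $\bar S\le(4g+2\eta)/\theta_*$. There are two cases.
\begin{itemize}
\item If $g\le3g_*$, then $\bar S\le\tau^2$. The outcomes with $S_1>\tau$ therefore have weight at most $\tau$. A second application of Lemma~\ref{split}(b) bounds the conditional mean of $Y_j$ by $O((g+\eta)/\theta_*)$.
\item If $g>3g_*$, then \eqref{fs} gives the same bound with an extra factor $\log h$.
\end{itemize}

It remains to bound the total gain in the second case. If the allowance of slow stages is not exhausted, then $g\le2r+g_*$. Hence $g>3g_*$ implies $g\le3r$.

By \eqref{gain}, each slow stage has $\ell\ge g_*/(\zeta\theta_0)$. The expected number of slow stages is thus $O(R^6h^{1/5})$, and the allowance is exhausted with probability at most $h^{-0.6}$. Conditionally on exhaustion, the later stages reveal information at most $h$ in expectation. By \eqref{gain}, their total expected gain is at most $\EE\sum r_j+\zeta\theta_0h^{0.4}$.

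The second case therefore contributes expected gain $O(R^2/\log h)$, by Lemma~\ref{balance}. As $G=O(R^2)$ and $\theta_*=R^{-3}$, the result follows.
\end{proof}

\subsection{The role of non-resonance}

The following lemma is the only place where non-resonance is used. It does not involve models.

\begin{lemma}\label{spread}
Suppose that $c_1,\dots,c_k$ are non-resonant, and let $A=R^6$. For large $h$, no martingale $\rho_0,\dots,\rho_T$ of distributions on $\cE$, with $\rho_0$ deterministic and $T\le h$, satisfies all of
\[
\EE\sum_jY_j\le A,\qquad \EE\KL{\rho_T}{\rho_0}\ge\frac hA,\qquad
\EE\sum_j|F(\rho_j)|\le Ah,\qquad \EE|F(\rho_T)|\le A .
\]
\end{lemma}

\begin{proof}
Suppose such a martingale exists. Draw $E\in\cE$ from $\rho_T$. Its conditional law at time $j$ is then $\rho_j$. For $j\le j'$, put
\[
\iota_{j,j'}=\log\frac{\rho_{j'}(E)}{\rho_j(E)} .
\]
We have $\EE e^{-\iota_{j,j'}}\le1$, so $\PP(\iota_{j,j'}<-x)\le e^{-x}$. Set $W=h/A^3$. Let $U_j$ be the set of $e$ for which $j$ is the first time with $\rho_j(e)\ge e^W\rho_{j-1}(e)>0$. These sets are disjoint, and $U_j$ is known at time $j$. Let $U=\bigcup_jU_j$.

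\medskip\noindent\emph{Step 1: large jumps are not too rare.}
By the chain rule, \eqref{fs} and the inequality $S_1(\rho_j,\rho_{j-1})\le Y_j$,
\[
\frac hA\le\EE\sum_j\KL{\rho_j}{\rho_{j-1}}\le C(1+W)A+\EE X,\qquad
X=\sum_j\iota_{j-1,j}\mathbf 1[\iota_{j-1,j}\ge W].
\]
Hence $\EE X\ge h/(2A)$. On the other hand,
\[
X\le\log(1/\rho_0(E))+\sum_j(\iota_{j-1,j})_-,
\]
so $\EE X^2=O(h^2)$. Since $X$ vanishes unless $E\in U$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{jump}
\PP(E\in U)=\Omega(A^{-2}).
\end{equation}

\medskip\noindent\emph{Step 2: the time of the first jump stays hidden.}
Let $\varphi(m)=(m+\tau)\log(1+m/\tau)-m$. Thus $\varphi(0)=\varphi'(0)=0$, $\varphi''(m)=1/(m+\tau)$ and $\varphi(m)\le m\log(1+m/\tau)$. We claim that
\begin{equation}\label{hidden}
\EE\sum_j\varphi(\rho_T(U_j))=O(A).
\end{equation}

Fix a time $j$, and let $\nu\in\{1,\tau\}$ be the index used in \eqref{Y}. For a set of positive mass $m$ under $\rho_{j-1}$ and mass $m'$ under $\rho_j$, compare
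\[
\Delta:=\varphi(m')-\varphi(m)-\varphi'(m)(m'-m)=\int_m^{m'}\frac{m'-y}{y+\tau}\,dy
\]
with
\[
\Delta_\nu:=mf_\nu(m'/m)=\int_m^{m'}\frac{m'-y}{y(1+\nu y/m)}\,dy .
\]
By Jensen's inequality, the sum of $\Delta_\nu$ over any disjoint sets is at most $Y_j$. There are three cases.
\begin{itemize}
\item If $m'\le2m/\nu$, then $\Delta\le3\Delta_\nu$.
\item If $m'>2m/\nu$ and $\nu=\tau$, then $\Delta_\nu\ge\frac14m'\log(1/\tau)$. Hence $\Delta\le\varphi(m')=O(\Delta_\nu)$.
\item If $m'>2m/\nu$ and $\nu=1$, then $m'=O(\Delta_\nu)=O(Y_j)=O(\tau)$. Hence $\Delta\le\varphi(m')=O(m')=O(\Delta_\nu)$.
\end{itemize}

Now consider the increment at time $j$ of $\sum_{i\le j}\varphi(\rho_j(U_i))$. For $i<j$, the linear term $\varphi'(m)(m'-m)$ has conditional mean zero. If the new set $U_j$ is nonempty, it has $m'\ge e^Wm$, so one of the last two cases bounds $\varphi(m')$ itself. The expected increment is therefore $O(\EE Y_j)$, which proves \eqref{hidden}.

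\medskip\noindent\emph{Step 3: a jump is seen by coordinates of total weight greater than one.}
Put
\[
d_j=\log\frac{\rho_j(E)}{a_E\prod_i\hat\rho_j(E_i)^{c_i}} .
\]
Then $\EE d_j=\EE|F(\rho_j)|$, and $\EE e^{-d_j}\le\EE\Phi(\hat\rho_j)\le1$. In particular, $\EE(d_j)_+\le\EE|F(\rho_j)|+1$.

Let $M=\lceil A^7\rceil$. Cut the time interval into blocks at the times in one residue class modulo $M$. By averaging over the residue class, we can arrange that the right endpoints of the blocks, including $T$, satisfy
\[
\sum\EE(d_j)_+=O(Ah/M+A).
\]
For a block $b=(j,j']$, write $\iota=\iota_{j,j'}$ and $\hat\iota_i=\log(\hat\rho_{j'}(E_i)/\hat\rho_j(E_i))$. Then
\begin{equation}\label{tight}
d_{j'}-d_j=\iota-\sum_ic_i\hat\iota_i .
\end{equation}
Since $\hat\rho_j(v)\ge(c_i/c)\,\rho_j\{e:e_i=v\}$, we also have $\EE e^{\hat\iota_i-\iota}\le c/c_i$.

Put $\xi=\sigma/(2c+7)$. By Markov's inequality and a union bound, the following hold together with probability $1-O(A^{-3})$:
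\begin{itemize}
\item in every block, $d_{j'}\le\xi W$, $d_j\ge-\xi W$, and $\hat\iota_i\le\iota+\xi W$ for all $i$;
\item $\iota_{j_1,j_2}\ge-W/4$ for all $j_1\le j_2$.
\end{itemize}
Define
\[
V_b=\{v:\hat\rho_{j'}(v)\ge e^{\xi W}\hat\rho_j(v)>0\},\qquad
\omega_b(e)=\sum_{i:\,e_i\in V_b}c_i .
\]
Suppose that the listed events hold and that $E$ has its first jump in block $b$. Then $\iota\ge W/2$. If $\omega_b(E)\le1-\sigma$, then \eqref{tight} gives
\[
\iota\le2\xi W+(1-\sigma)(\iota+\xi W)+c\xi W .
\]
This implies $\sigma/2\le(c+3)\xi$, which is false. Non-resonance therefore forces $\omega_b(E)\ge1+\sigma$.

We will also need the following consequence of \eqref{fs} and the chain rule:
\begin{equation}\label{few}
\EE\sum_b\hat\rho_T(V_b)=\EE\sum_{b=(j,j']}\hat\rho_{j'}(V_b)\le\frac{h}{\xi W-1}=O(A^3).
\end{equation}

\medskip\noindent\emph{Step 4: the final distribution is far from optimal.}
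Put $e$ in class $b$ if its first jump occurs in block $b$ and $\omega_b(e)\ge1+\sigma$. Put all other elements in class $0$. By \eqref{jump} and Step 3, $E$ lies in a nonzero class with probability $\Omega(A^{-2})$.

Let $m_b$ be the mass of class $b$ under $\rho=\rho_T$, and let $\rho^b$ be the conditional distribution on that class. Empty classes are omitted. We have
\[
F(\rho)=\sum_bm_bF(\rho^b)+\sum_bm_b\log\frac1{m_b}-c\sum_bm_b\KL{\hat\rho^b}{\hat\rho}.
\]
For $b\ne0$ we have $c\,\hat\rho^b(V_b)\ge1+\sigma$. Data processing for the event $V_b$ gives
\begin{align*}
c\,\KL{\hat\rho^b}{\hat\rho}
&\ge(1+\sigma)\log\frac1{\hat\rho(V_b)}-c\log2\\
&\ge(1+\sigma)\Big(\log\frac1{m_b}-\frac{\hat\rho(V_b)}{m_b}\Big)-c\log2 .
\end{align*}
Since $F(\rho^b)\le0$, it follows from \eqref{few} that
\begin{equation}\label{deficit}
\EE|F(\rho_T)|\ge\sigma\,\EE\sum_{b\ne0}m_b\log\frac1{m_b}-O(A^3).
\end{equation}

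Let $U^b$ be the union of the sets $U_j$ with $j$ in block $b$. For an element of class $b\ne0$ that lies in $U_j$,
\[
\log\frac1{m_b}\ge\log\frac1\tau-\log_+\frac{\rho(U_j)}\tau-\log\frac{\rho(U^b)}{\rho(U_j)} .
\]
The two subtracted terms are nonnegative on all of $U$. Their expectations over $\{E\in U\}$ are $O(A)$ and at most $\log M$, respectively. The first bound follows from \eqref{hidden} and $m\log_+(m/\tau)\le\varphi(m)+m$. The second holds because a block contains at most $M$ times.

Thus \eqref{deficit} gives
\[
\EE|F(\rho_T)|\ge\Omega(A^{-2}\log h)-O(A^3).
\]
As $\log h\ge A^6$, this exceeds $A$, a contradiction.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\pi$ with $F(\pi)=0$. Since $B(\pi)\ge0$ and $J\le2h$, inequality \eqref{ledger} gives $-\log\Phi(\hat Q)=O(R^2)$. This proves the assertion for arbitrary exponents.

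Now assume non-resonance, and let $F(\pi)\ge-R$. Since $\Phi\le1$, inequality \eqref{ledger} gives $B(\pi)=O(R^2)$.

For $0<\theta\le\theta_0$, let $j(\theta)$ be the last index with $\theta_j\ge\theta$. This is a stopping time, since each slope is chosen before the corresponding outcome is drawn. Moreover,
\[
B(\pi)=\int_0^{\theta_0}\EE|F(\rho_{j(\theta)})|\,d\theta .
\]
Hence we can choose $\theta\in[\theta_*,2\theta_*]$ with $\EE|F(\rho_{j(\theta)})|=O(R^5)$. Stop the martingale at $j(\theta)$ and keep it constant until time $T=h$.

By Lemma~\ref{gentle}, the stopped martingale satisfies $\EE\sum Y_j=O(R^5)$. The lower bound on the slope steps in that lemma gives
\[
\EE\sum_j|F(\rho_j)|\le\frac{Ch}{\theta_*}B(\pi)+O(R^5h)=O(R^5h).
\]
So three of the four conditions of Lemma~\ref{spread} hold. The remaining one must fail, that is,
\[
I:=\EE\KL{\rho_T}{\pi}=\EE\sum_{j\le j(\theta)}\ell_j<h/R^6 .
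\]
Now $\lambda_j\le g_j+\theta_0\ell_j$ and $\theta_{j(\theta)}\le3\theta_*$. By \eqref{points} and Lemma~\ref{balance},
\begin{align*}
J&=\EE\sum_{j\le j(\theta)}\lambda_j+\EE\KL{\rho_{j(\theta)}}{P_{j(\theta)}}\\
&\le G+\theta_0I+\EE\sum_jr_j+3\theta_*h+2/N\le4h/R^3 .
\end{align*}
This is (ii). For $F(\pi)=0$, substituting this bound in \eqref{ledger} gives $-\log\Phi(\hat Q)=O(1/R)$, which is (i).
\end{proof}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:multiplex}]
Let $V$ be the disjoint union of the non-isolated nodes and the nonempty layers. Let $\cE$ be the support of $\cA$, with $a_{(i,j,\ell)}=\cA_{ij\ell}$, and take $(c_1,c_2,c_3)=(1/p,1/p,1/q)$. Since $p,q>1$, resonance means that one of $2/p$, $1/p+1/q$ and $2/p+1/q$ equals $1$. These are the three excluded curves.

Put $\omega=2/(pc)$. Every vector $\hat\rho$ has mass $\omega$ on nodes. It can therefore be written as $(\omega\mathbf x^p,(1-\omega)\mathbf t^q)$ for a normalized pair $(\mathbf x,\mathbf t)$. On vectors of this form, $\Phi$ is a fixed multiple of the value of the pair. By \eqref{gibbs}, the maximum of $\Phi$ is attained on such a vector.

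Output the pairs corresponding to $\hat Q$ for $Q\in\mathcal L$, represented by the rational vectors $\tilde{\mathbf x}^p$ and $\tilde{\mathbf t}^q$. Part (i) follows from Theorem~\ref{thm:general}(i).

For (ii), let $(\mathbf x,\mathbf t)$ be a centrality and put $y=(\omega\mathbf x^p,(1-\omega)\mathbf t^q)$. Equations \eqref{model} and the symmetry of the layers give $\hat\pi_y=y$. Also $F(\pi_y)\ge\log\Phi(y)\ge\log\Lambda-R$ for large $h$. By Theorem~\ref{thm:general}(ii) and data processing, some $Q\in\mathcal L$ satisfies
\[
\omega\KL{\mathbf x^p}{\tilde{\mathbf x}^p}+(1-\omega)\KL{\mathbf t^q}{\tilde{\mathbf t}^q}
=\KL{y}{\hat Q}\le4h/R^3 .\qedhere
\]
\end{proof}

\subsubsection*{Examples on the three curves}

We finish by proving the last assertion of Theorem~\ref{thm:multiplex}. Consider the following unweighted multiplexes with $m$ edges, where $m$ is a perfect square.
\begin{itemize}
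\item For $\alpha=1$, take $m$ disjoint edges in a single layer.
\item For $\alpha\beta=1$, take a star with $m$ edges, each in its own layer.
\item For $\beta(\alpha-1)=2$, take $m$ disjoint edges, each in its own layer.
\end{itemize}
Let $\nu$ be any probability vector on the edges. Let $\mathbf x^p$ be the law of a uniformly chosen endpoint of a $\nu$-random edge, and let $\mathbf t^q$ be the law of the layer of that edge. In each example, H\"older's inequality shows that $(\mathbf x,\mathbf t)$ is dominant.

The vector $\nu$ is the image of $\mathbf x^p$ or of $\mathbf t^q$ under a fixed map. By data processing, a list satisfying (ii) therefore gives, for large $m$, a family of distributions $\tilde\nu$ on the edges such that every $\nu$ has $\KL{\nu}{\tilde\nu}\le\frac14\log m$ for some member.

Take $\nu$ uniform on a set $Z$ of $r=\sqrt m$ edges. The inequality becomes $\prod_{e\in Z}\tilde\nu(e)\ge(rm^{1/4})^{-r}$. The sum of these products over all $Z$ is at most $1/r!$. Hence a single $\tilde\nu$ serves at most $(em^{1/4})^r$ of the $\binom mr\ge m^{r/2}$ sets. The list has at least $(m^{1/4}/e)^{\sqrt m}$ elements, while $N=O(m^3)$.

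By lower semicontinuity of relative entropy, the same bound holds if the list is only required to cover strictly positive centralities.

\section{Conclusions and future work}

The inequality $2/\beta<\alpha-1$ guarantees a unique centrality. A much weaker condition, avoiding three curves, already confines all dominant centralities of an undirected multiplex to subexponentially many computable containers, and it yields an approximation scheme for the dominant eigenvalue. For the container property this condition is also necessary. In this sense the linear model is exceptional, and an arbitrarily small generic nonlinearity removes the obstruction.

We have not obtained an approximation scheme on the curves $\alpha=1$ and $\alpha\beta=1$. There Theorem~\ref{thm:general} gives only the factor $\exp(O((\log\log N)^{1/20}))$. Our examples rule out containers on these curves, but they do not rule out a scheme. It also remains open whether the running time can be made quasi-polynomial, and whether the relative entropy $o(\log N)$ can be replaced by $o(1)$ for exactly dominant centralities.

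\end{document}
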